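# TWO–LEVEL NONLINEAR FUNCTIONALS AND A CHARACTERIZATION OF THE MEAN–ABSOLUTE DEVIATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk–averse optimization problems are often studied through functionals $\mathsf E_F\, g(Y,\mathsf E_F h(Y))$ with finitely many inner expectations. We ask which law–invariant risk measures have this form. The coherent ones are exactly $\mathsf EY+c\,\mathsf E|Y-\mathsf EY|$, $0\le c\le \frac12$. No regularity of $g$ or $h$ is needed for this. If $h$ is Borel and grows subexponentially, the convex ones are exactly $\mathsf EY+\mathsf E\phi(Y-\mathsf EY)$, where $\phi$ is convex, $\phi(0)=0$ and $0\le\phi'\le1$. The growth condition cannot be omitted.

**Keywords:** Stochastic optimization, nonlinear functionals, composite risk functionals, coherent and convex risk measures, mean absolute deviation.

## 1. INTRODUCTION

Let $(\Omega,\mathcal S,P)$ be the interval $(0,1)$ with the Lebesgue measure, $\xi$ an $s$–dimensional random vector of returns with distribution $F$, and $X\subset R^s$ a set of portfolios. Kaňková [10] considers empirical estimates for the problem:

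Find
$$\inf\{\mathsf E_F\, g_0^1(x,\xi,\mathsf E_F h(x,\xi))\mid x\in X\},\tag{1}$$
where $h$ has finitely many components and $g_0^1$ is Lipschitz in its last argument. The model is designed to cover the Konno–Yamazaki risk measure [13], the mean absolute deviation $\mathsf E|Y-\mathsf EY|$ of the loss $Y=-x^T\xi$. Estimates and algorithms for such two–level problems are now well developed (see e.g. [3], [5], [11], [19]). It is therefore natural to ask which other risk measures the model covers.

By a *convex risk measure* we mean a convex, nondecreasing functional $\rho:L^\infty\to R$ with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$ for constants $c$. It is *coherent* [2] if it is also positively homogeneous. All functionals below are law–invariant, so we also write $\rho(F)$, and we identify a distribution with its distribution function.

For $T\subset R$ let $\mathcal P(T)$ denote the finitely supported probability measures on $T$. We say that $\rho$ is *representable on $T$ with $m$ inner functions* if there are maps $h:T\to R^m$ and $g:T\times R^m\to R$ such that
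$$\rho(F)=\mathsf E_F\, g(Y,\mathsf E_F h(Y))\qquad\text{for all }F\in\mathcal P(T).\tag{2}$$
Suppose that, for a single $x\neq0$, the objective in (1) equals $\rho(-x^T\xi)$ for all finitely supported distributions of $\xi$. Then the choice $\xi=-Yx/\|x\|^2$ gives (2) on $R$. Conversely, (2) on $R$ yields an objective of the form (1).

Known examples of (2) are
$$\rho(Y)=\mathsf EY+c\,\mathsf E|Y-\mathsf EY|,\qquad 0\le c\le\tfrac12,\tag{3}$$
and, more generally,
$$\rho(Y)=\mathsf EY+\mathsf E\phi(Y-\mathsf EY),\qquad \phi\text{ convex},\quad \phi(0)=0,\quad 0\le\phi'\le1.\tag{4}$$
Here $h(z)=z$ and $g(z,y)=y+\phi(z-y)$. This $g$ is convex and nondecreasing in both arguments, so (4) is a convex risk measure. The choice $\phi(z)=2c\max(z,0)$ gives the coherent measure (3). For (3) see [16]. Functionals of type (4) occur in disappointment theory [14] and among the mean–semideviations of [9].

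We prove the converse assertions. For Borel $h$ of subexponential growth, (4) exhausts the convex risk measures representable on $R$ (Theorem 1). For arbitrary $g$ and $h$, (3) exhausts the representable coherent ones (Theorem 2). The latter remains true if $g$ and $h$ may be chosen anew for every finite set of scenarios, provided that $m$ stays bounded.

To our knowledge the question has not been posed before. Dentcheva, Penev and Ruszczyński [3] write particular risk measures as composite functionals, but do not determine which measures admit such a form. Frongillo and Kash [7] bound, among other things, the number of expectations needed to determine a Bayes risk. This corresponds to $g$ independent of its first argument, a case that excludes (3) for $c>0$. Closest in spirit are the characterizations of expectiles by elicitability [20] and of mixtures of the mean and Expected Shortfall as Bayes risks [4]. Their hypotheses and the families they single out are different from ours.

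## 2. PROBLEM ANALYSIS

Let $H$ be a linear space of functions on $T$. We call $\rho$ *$H$–affine on $T$* if it is affine on every segment $[F,G]\subset\mathcal P(T)$ such that $\mathsf E_Ff=\mathsf E_Gf$ for all $f\in H$. This property persists when $H$ is enlarged. Relation (2) implies it for $H=\operatorname{span}(h_1,\dots,h_m)$.

Let $\gamma$ be a translation or, for coherent $\rho$, any increasing affine map. Then $\rho(\gamma(Y))=\gamma(\rho(Y))$. Consequently, if $\gamma(T)=T$, an $H$–affine $\rho$ is also $(H\circ\gamma)$–affine. We shall first replace $H$ by a space invariant under these maps. Convexity and monotonicity will then reduce that space to the affine functions.

We need the following form of Kusuoka's representation, in which $q_F$ denotes the quantile function.

**Lemma 1.** ([8]; [6], Section 4.5) Every law–invariant convex risk measure satisfies
$$\rho(F)=\sup_\psi\Big\{\int_0^1q_F\psi\,dp-\alpha(\psi)\Big\},\qquad \alpha(\psi)=\sup_G\Big\{\int_0^1q_G\psi\,dp-\rho(G)\Big\},\tag{5}$$
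where $\psi$ runs over the nondecreasing probability densities on $(0,1)$, and $F,G$ have compact support.

Let $B_\varepsilon$ be the indicator of an event of probability $\varepsilon$. Define the nondecreasing function
$$\theta(M)=\lim_{\varepsilon\downarrow0}\rho(MB_\varepsilon)\ge0,\qquad M>0.$$
For $b>0$ let $\mathcal K_b$ be the set of distributions on $(-\infty,b]$ with mean zero, equipped with the Wasserstein metric $d(F,G)=\int_0^1|q_F-q_G|\,dp$. The next lemma is a variant of the compactness argument for the Lebesgue property in [8].

**Lemma 2.** Let $\theta$ be bounded. Then (5) extends $\rho$ to a continuous functional on $\mathcal K_b$, and the supremum is attained for every $F\in\mathcal K_b$. In particular, $\rho$ is continuous on $\mathcal P(S)$ for every finite $S$.

**Proof.** We have $\inf\alpha=-\rho(0)=0$. For $F\in\mathcal K_b$ we have $0\le\int q_F\psi\le b$, the lower bound being Chebyshev's integral inequality. So the supremum may be restricted to $\Psi=\{\psi:\alpha(\psi)\le b+1\}$. For $\psi\in\Psi$ and $M>0$,
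$$\psi(p)\le\frac1{1-p},\qquad M\int_{1-\varepsilon}^1\psi\,dp\le b+1+\rho(MB_\varepsilon).$$
Since $\theta$ is bounded, $\eta(\varepsilon)=\sup_\Psi\int_{1-\varepsilon}^1\psi\,dp$ tends to $0$ with $\varepsilon$. By Helly's theorem and the lower semicontinuity of $\alpha$, the set $\Psi$ is compact in $L^1$.

On $(0,\frac12)$ we have $\psi\le2$, and on $(\frac12,1)$ we have $|q_F|\le b$. Thus $\psi\mapsto\int q_F\psi$ is continuous on $\Psi$, and the supremum is attained. Moreover, for $\varepsilon<\frac12$,
$$|\rho(F)-\rho(G)|\le\varepsilon^{-1}d(F,G)+2b\,\eta(\varepsilon),$$
which proves continuity. The last assertion follows by centering. $\square$

**Lemma 3.** Let $S$ be finite and $z>\max S$. If (2) holds on $S\cup\{z\}$ and $h(z)$ lies in the affine hull of $h(S)$, then
$$\theta(z-\min S)\le\max S-\min S.$$

**Proof.** Let $F$ be uniform on $S$, and let $\lambda$ be a signed measure on $S$ of mass one with $\int h\,d\lambda=h(z)$. For small $\varepsilon>0$, the measure $F_\varepsilon=F+\varepsilon(\delta_z-\lambda)$ is a probability measure with the same inner expectation as $F$. By (2), $\rho(F_\varepsilon)\to\rho(F)\le\max S$. By monotonicity, $\rho(F_\varepsilon)\ge\min S+\rho((z-\min S)B_\varepsilon)$. $\square$

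## 3. SOME AUXILIARY ASSERTIONS

A minimal space of inner functions need not be unique. For example, $\mathsf E_Ff_1\cdot\mathsf E_Ff_2$ becomes affine when either factor is fixed. So invariance does not follow from minimality, and we obtain it from the next lemma. The first half of its proof is a linear analogue of Neumann's separation lemma [15]. The second half is akin to a construction of linear subspaces in quadrics ([12], Theorem D).

We denote by $\mathcal M(T)$ the finitely supported signed measures on $T$.

**Lemma 4.** Let $\Gamma$ be a group of bijections of $T$. Let $\mathcal E$ be a $\Gamma$–invariant linear space of functions on $T$ containing the constants, and let $H\subset\mathcal E$ be a finite–dimensional subspace. If

1. $\rho$ is continuous on $\mathcal P(S)$ for every finite $S\subset T$,
2. $\rho$ is $(H\circ\gamma)$–affine on $T$ for every $\gamma\in\Gamma$,

then $\rho$ is $V$–affine on $T$ for some finite–dimensional $\Gamma$–invariant space $V\subset\mathcal E$.

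**Proof.** For a finite–dimensional subspace $A\subset\mathcal E$ set
$$r(A)=\min_{\gamma\in\Gamma}\dim\big(A\cap(H\circ\gamma)\big)\le\dim H.$$
Fix $A$ for which $r(A)$ takes its largest value $r$. We may assume that $1\in A$. The space $V=\bigcap_\gamma A\circ\gamma$ is invariant and contains $1$. It is already the intersection of finitely many images $A_1,\dots,A_k$ of $A$, and $r(A_i)=r$ for each $i$.

Let $B\subset\mathcal E$ be finite–dimensional, and set $B'=B+A_1+\dots+A_k$. By maximality, some image $H'$ of $H$ satisfies $\dim(H'\cap B')\le r$. Each $H'\cap A_i$ is a subspace of $H'\cap B'$ of dimension at least $r$, and so equals it. Hence $H'\cap B\subset V$.

We can therefore choose images $H_1,H_2,H_3$ of $H$ with
$$H_2\cap(V+H_1)\subset V,\qquad H_3\cap(V+H_1+H_2)\subset V.$$
These three spaces are linearly independent modulo $V$.

Let $F,G\in\mathcal P(T)$ be such that $\nu=G-F$ annihilates $V$. Point evaluations span the dual of any finite–dimensional space of functions. So for $i=1,2$ there is $\nu_i\in\mathcal M(T)$ that agrees with $\nu$ on $H_i$ and annihilates $V$ and both spaces $H_j$, $j\neq i$. Then $\nu_3=\nu-\nu_1-\nu_2$ annihilates $V$, $H_1$ and $H_2$.

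Let the finite set $S$ support $F$, $G$ and all $\nu_i$, and let $F'\in\mathcal P(S)$ have full support. On a small cube around the origin consider
$$(t_1,t_2,t_3)\mapsto\rho(F'+t_1\nu_1+t_2\nu_2+t_3\nu_3).$$
Any two of the $\nu_i$ annihilate a common $H_j$. Hence this function is jointly affine in any two variables when the third is fixed. It is thus a multi–affine polynomial without mixed terms, that is, an affine function.

Taking $t_1=t_2=t_3$, we see that $\rho$ is affine on every segment parallel to $\nu$ in the relative interior of $\mathcal P(S)$. Now mix $F$ and $G$ with the uniform distribution on $S$, and let the weight of the latter tend to zero. By assumption 1, $\rho$ is affine on $[F,G]$. $\square$

**Proposition 1.** Let $\rho$ be a law–invariant convex risk measure with bounded $\theta$. Let $V$ be a finite–dimensional space of real–analytic functions on $R$ of at most exponential growth. If

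1. $V$ contains $1$ and $z$ and is closed under differentiation,
2. every element of $V$ with a finite limit at $-\infty$ is constant,
3. $\rho$ is $V$–affine on the set $Q$ of rational numbers,

then $\rho$ has the form (4), with a unique $\phi$ satisfying $\phi'(-\infty)=0$.

**Proof.** Fix $b>0$. Let $F_0$ be a normal distribution conditioned on $(-\infty,b)$, located so that $F_0$ has mean zero. Let $f_0$ be its density. Set
$$\mathcal U=\Big\{u\in C_c^\infty(-\infty,b):\int u\,dz=0\Big\},$$
$$\mathcal W=\Big\{v\in C_c^\infty(-\infty,b):\int f'v\,dz=0\ \text{ for all }f\in V\Big\}\subset\mathcal U,$$
$$\mathcal D=\{F_0+u:\ u\in\mathcal U,\ f_0+u'>0\text{ on }(-\infty,b)\}\subset\mathcal K_b.$$
The set $\mathcal D$ is convex. If $F\in\mathcal D$ and $u\in\mathcal U$, then $F+tu\in\mathcal D$ for small $|t|$.

*Step 1. If $F,G\in\mathcal D$ and $G-F\in\mathcal W$, then $\rho$ is affine on $[F,G]$.*

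Integration by parts shows that $F$ and $G$ give equal integrals to every $f\in V$. We discretize them by the Richter–Tchakaloff argument. Let $1,e_1,\dots,e_l$ be a basis of $V$, write $e=(e_1,\dots,e_l)$, and let $I\subset(-\infty,b)$ be an open interval.

The conditional mean $\mathsf E_F[e(Y)\mid Y\in I]$ lies in the convex hull of $e(I\cap Q)$. Otherwise separation would give a nonzero $f\in V$ with $f\ge0$ on $I\cap Q$ and $\int_If\,dF=0$. This $f$ would vanish on $I$, contrary to analyticity.

Divide $(-\infty,b)$ into $(-\infty,-k)$ and finitely many intervals of length at most $1/k$. On each part replace $F$ by a finitely supported measure on rational points with the same integrals of $V$. We obtain $F_k\in\mathcal P(Q)\cap\mathcal K_b$ with
$$d(F_k,F)\le\frac1k+2\int_{-\infty}^{-k}|z|\,dF\longrightarrow0.$$
Construct $G_k$ likewise. By assumption 3, $\rho$ is affine on $[F_k,G_k]$, and Lemma 2 allows us to pass to the limit.

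*Step 2. A formula for derivatives.*

For each $F\in\mathcal D$ select a maximizer $\psi_F$ in (5), and set $\zeta_F(z)=\psi_F(F(z))$ for $z<b$. This function is nonnegative and nondecreasing, so it has a finite limit at $-\infty$.

Let $u\in\mathcal U$. We claim that $t\mapsto\rho(F+tu)$ is locally Lipschitz on $\{t:F+tu\in\mathcal D\}$, and that at every point of differentiability
$$\frac{d}{dt}\rho(F+tu)=-\int\zeta_{F+tu}\,u\,dz.\tag{6}$$
Indeed, with $\Lambda_\psi(p)=\int_0^p\psi$, Fubini's theorem gives
$$\int_0^1q_{F+tu}\,\psi\,dp=b-\int_{-\infty}^b\Lambda_\psi\big(F(z)+tu(z)\big)\,dz.\tag{7}$$
Locally in $t$ there is $\delta>0$ with $F+tu\le1-\delta$ on the support of $u$. Every $\Lambda_\psi$ is $\delta^{-1}$–Lipschitz on $[0,1-\delta]$. So (7) is locally Lipschitz in $t$, uniformly in $\psi$, and so is the supremum in (5).

Since $F+tu$ is strictly increasing, $\psi$ is continuous at $F(z)+tu(z)$ for all but countably many $z<b$. By dominated convergence, (7) has the derivative $-\int\psi(F+tu)\,u\,dz$ at every $t$. For $\psi=\psi_{F+t_0u}$, the function (7) minus $\alpha(\psi)$ touches $\rho(F+tu)$ from below at $t_0$. This proves (6).

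*Step 3. All the functions $\zeta_F$, $F\in\mathcal D$, differ by constants almost everywhere.*

For $v\in\mathcal W$ set $\ell_F(v)=-\int\zeta_Fv\,dz$. By Step 1 and (6),
$$\rho(F+v)-\rho(F)=\ell_F(v)\qquad\text{whenever }F+v\in\mathcal D.$$
If $\ell_F=\ell_G$, then $\zeta_G-\zeta_F$ annihilates $\mathcal W$, so it equals $f'$ almost everywhere for some $f\in V$. The function $f'\in V$ then has a finite limit at $-\infty$. By assumption 2,
$$\ell_F=\ell_G\quad\Longrightarrow\quad\zeta_G-\zeta_F\text{ is constant a.e.}\tag{8}$$
It remains to show that $\ell_F(v)=\ell_G(v)$ for all $F,G\in\mathcal D$ and $v\in\mathcal W$. After scaling $v$ we may assume that $F+v,\ G+v\in\mathcal D$.

Suppose first that $G-F\in\mathcal W$. The segments $[F+v,G]$ and $[F,G+v]$ have the same midpoint, so Step 1 gives $\ell_F(v)=\ell_G(v)$.

In general, write $G=F+u$ with $u\in\mathcal U$. By the first case and (8), $\zeta_{F+tu+v}-\zeta_{F+tu}$ is constant almost everywhere for each $t\in[0,1]$. Since $\int u\,dz=0$, formula (6) shows that the Lipschitz function
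$$t\mapsto\rho(F+tu+v)-\rho(F+tu)$$
has zero derivative almost everywhere. Its values at $0$ and $1$ are $\ell_F(v)$ and $\ell_G(v)$, so these coincide.

*Step 4. Integration.*

Set $\phi_b(z)=\int_0^z\big(\zeta_{F_0}(y)-\zeta_{F_0}(-\infty)\big)dy$ for $z<b$. This function is convex and nondecreasing, and $\phi_b'(-\infty)=0$. It is bounded near $b$, because $\int\zeta_{F_0}f_0\,dz=1$ and $f_0$ is bounded away from zero there. By Step 3 and (6),
$$\rho(F_0+u)-\rho(F_0)=-\int\phi_b'u\,dz=\int\phi_b\,u'\,dz.$$
Hence, for some constant $c_b$,
$$\rho(G)=\mathsf E_G\phi_b(Y)+c_b\qquad\text{for }G\in\mathcal D.\tag{9}$$

Now let $G$ have mean zero and a density $G'\in C_c^\infty(-\infty,b)$. Choose $\chi_k\in C_c^\infty(-\infty,b)$ with $0\le\chi_k<1$, $\chi_k\to1$ almost everywhere and $\int z\chi_kf_0\,dz=0$. To obtain these, add cut–off functions supported in $(-\infty,0)$ and in $(0,b)$, after scaling down the one with the larger absolute first moment. The scaling factor tends to one because $F_0$ has mean zero.

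The densities $(1-\chi_k)f_0+\big(\int\chi_kf_0\,dz\big)G'$ define elements of $\mathcal D$ that converge to $G$ in $\mathcal K_b$. By Lemma 2 and dominated convergence, (9) holds for $G$. By symmetric mollification it holds for every $G$ with mean zero and compact support in $(-\infty,b)$. The choice $G=\delta_0$ gives $c_b=0$.

*Step 5. Removal of $b$.*

For $0<z<b$ let $Y_\varepsilon$ equal $z$ with probability $1-\varepsilon$ and $-z(1-\varepsilon)/\varepsilon$ with probability $\varepsilon$. Since $\phi_b'(-\infty)=0$,
$$\phi_b(z)=\lim_{\varepsilon\downarrow0}\rho(Y_\varepsilon)\le z.$$
So $\rho$ determines $\phi_b$ at positive points. Through two–point distributions with mean zero it then determines $\phi_b$ at negative points. Thus the $\phi_b$ are restrictions of one function $\phi$, and the same argument proves uniqueness. Convexity and $\phi(z)\le z$ for all $z>0$ give $\phi'\le1$. Finally, $\rho(Y)=\mathsf EY+\rho(Y-\mathsf EY)$ yields (4). $\square$

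## 4. CHARACTERIZATION

**Theorem 1.** Let $\rho$ be a law–invariant convex risk measure. If

1. $\rho$ satisfies (2) on $R$, with a Borel function $h$ and an arbitrary function $g$,
2. for every $\varepsilon>0$ the function $\|h(z)\|e^{-\varepsilon z}$ is integrable on some half–line $(z_0,\infty)$,

then $\rho$ has the form (4). Conversely, every functional (4) is a convex risk measure satisfying assumptions 1 and 2 with $h(z)=z$.

Assumption 2 holds whenever the inner expectation exists for all densities with exponentially decreasing tails, which is the class of distributions considered in [10].

**Proof.** The converse was checked in Section 1. For the direct assertion choose a finite $S$ such that $h(S)$ and $h(R)$ have the same affine hull. Lemma 3 applies to every $z>\max S$, so $\theta$ is bounded.

Let $\mathcal E$ be the space of real Borel functions with the property in assumption 2, and let $\Gamma$ be the group of translations. By Lemmas 2 and 4, $\rho$ is $V$–affine on $R$ for a finite–dimensional translation–invariant $V\subset\mathcal E$. We may adjoin $1$ and $z$ to $V$.

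The structure of such a space is classical (cf. [1]). Let $e$ be the column vector formed by a basis of $V$. Then $e(z+t)=A(t)e(z)$, where $A$ is a homomorphism of $R$ into the invertible matrices. Evaluation at points $z_i$ for which the vectors $e(z_i)$ form a basis shows that $A$ is Borel. A Borel homomorphism is continuous, so $A(t)=\exp(tB)$ for a matrix $B$, and $e(t)=\exp(tB)e(0)$. Thus $V$ consists of exponential polynomials and is closed under differentiation.

Consider the elements of the complexification of $V$ that tend to zero at $-\infty$. They form a finite–dimensional space invariant under translations, hence under differentiation. If this space were nonzero, it would contain an eigenfunction $\exp(\lambda z)$, necessarily with $\operatorname{Re}\lambda>0$. This contradicts $V\subset\mathcal E$. So every element of $V$ with a finite limit at $-\infty$ is constant, and Proposition 1 applies. $\square$

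For coherent measures, all conditions on $h$ can be dropped.

**Theorem 2.** Let $\rho$ be a law–invariant coherent risk measure. The following assertions are equivalent.

1. $\rho$ is representable on some nondegenerate interval, with arbitrary $g$ and $h$.
2. There is $m$ such that, for every $n$, $\rho$ is representable on $\{0,1,\dots,n\}$ with $m$ inner functions. Here $g$ and $h$ may depend on $n$.
3. $\rho(Y)=\mathsf EY+c\,\mathsf E|Y-\mathsf EY|$ for some $c\in[0,\frac12]$.

**Proof.** Representability with $m$ inner functions passes to subsets and to images under increasing affine maps. So assertion 1 implies assertion 2. We already know that assertion 3 implies assertion 1. Assume now that assertion 2 holds.

*Continuity.* Let $L\ge2$ be an integer and take $n=L^{m+1}$. The $m+2$ points $h(1),h(L),\dots,h(L^{m+1})$ of $R^m$ are affinely dependent. Hence some $h(L^j)$, $j\ge1$, lies in the affine hull of its predecessors. Lemma 3 and homogeneity give
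$$(L^j-1)\,\theta(1)\le L^{j-1}-1,$$
so $\theta(1)\le1/L$. As $L$ is arbitrary, $\theta\equiv0$, and Lemma 2 applies.

*One space of inner functions.* Take finite sets $S_1\subset S_2\subset\cdots$ with union $Q$. On each $S_n$ there is a representation with $m$ inner functions. Let $W_n\subset\mathcal M(S_n)$ be the annihilator of these functions and of the constants.

For $n\ge k$ the space $W_n\cap\mathcal M(S_k)$ has codimension at most $m+1$ in $\mathcal M(S_k)$. Grassmannians are compact, so along a diagonal subsequence these spaces converge, for every $k$, to a space $W^k$. Clearly $W^k\subset W^{k+1}$. Therefore $W=\bigcup_kW^k$ has codimension at most $m+1$ in $\mathcal M(Q)$, and it is the annihilator of a finite–dimensional space $H$ of functions on $Q$.

Let $F,G\in\mathcal P(Q)$ with $G-F\in W$. Choose $k$ such that $F,G\in\mathcal P(S_k)$ and $G-F\in W^k$. Along the subsequence take $\nu_n\in W_n\cap\mathcal M(S_k)$ converging to $G-F$.

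If $F$ and $G$ have full support in $S_k$, then for large $n$ the segment $[F,F+\nu_n]$ lies in $\mathcal P(S_k)$, and $\rho$ is affine on it. By continuity, $\rho$ is affine on $[F,G]$. The general case follows by mixing with the uniform distribution on $S_k$. Thus $\rho$ is $H$–affine on $Q$.

*Reduction to polynomials.* Apply Lemma 4 to the space of all functions on $Q$ and the group of increasing affine maps with rational coefficients. We find that $\rho$ is $V$–affine on $Q$ for an invariant space $V$ of finite dimension $l$.

The shift operators $\tau_tf=f(\cdot+t)$ on $V$, for rational $t>0$, are conjugate to each other through dilations. Since $\tau_k=\tau_1^k$, the spectrum $\Sigma$ of $\tau_1$ satisfies $\Sigma=\{\lambda^k:\lambda\in\Sigma\}$ for every $k\ge1$. The set $\Sigma$ is finite and does not contain $0$, so it consists of roots of unity. Taking for $k$ a common multiple of their orders gives $\Sigma=\{1\}$.

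Consequently $(\tau_t-I)^l=0$. Every $f\in V$ therefore agrees on each lattice $k^{-1}\mathbb Z$ with a polynomial of degree less than $l$. These polynomials coincide on $\mathbb Z$, so $f$ is a polynomial on $Q$.

*Conclusion.* Proposition 1, applied to the polynomials of degree at most $l$, gives (4) with $\phi'(-\infty)=0$. By homogeneity, $\phi(az)/a$ also represents $\rho$ for every $a>0$. By uniqueness, $\phi$ is positively homogeneous. Hence $\phi(z)=2c\max(z,0)$ with $0\le2c\le1$, which is assertion 3. $\square$

On $\{0,\dots,n\}$ every risk measure is representable with $n$ inner functions, namely indicators of points. Theorem 2 thus gives a dichotomy for law–invariant coherent measures: the least number of inner functions is either at most one for all $n$, or it tends to infinity.

The risk terms $\sigma$ and $w$ of [10] are deviation measures in the sense of [18], and are not monotone. For these, the Lipschitz assumption of [10] takes the place of monotonicity.

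**Corollary.** Let $D:L^\infty\to R$ be law–invariant, continuous, convex and positively homogeneous, with $D(Y+c)=D(Y)$ for constants $c$. If

1. $D$ satisfies (2) on $[0,1]$,
2. for every $z$, the function $g(z,\cdot)$ is Lipschitz on the convex hull of the range of $h$,

then $D(Y)=c\,\mathsf E|Y-\mathsf EY|$ for some $c\ge0$.

**Proof.** By assumptions 1 and 2, $p\mapsto D(B_p)$ is Lipschitz on $[0,1]$, and it vanishes at $p=1$. So there is $C>0$ with $D(-1_A)=D(1-1_A)\le CP(A)$ for all events $A$. Sublinearity and continuity give $D(Y)\le-C\,\mathsf EY$ for all $Y\le0$.

The sublinear functional $\rho(Y)=\mathsf EY+D(Y)/C$ is therefore nonpositive for $Y\le0$. Hence it is monotone, and so coherent. It is representable on $[0,1]$, and Theorem 2 applies. $\square$

**Remark.** The following examples delimit the results.

1. For every $a>0$ the entropic risk measure $a^{-1}\log\mathsf E e^{aY}$ is convex and satisfies (2) with $h(z)=e^{az}$. It is not affine on distributions with a fixed mean, so it is not of the form (4). Thus Theorem 1 tolerates no fixed exponential growth rate, and Theorem 2 needs homogeneity.
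2. The standard deviation $\sigma(Y)$ and the functional $\mathsf EY+\sigma(Y)$ satisfy (2) with $h(z)=(z,z^2)$. Thus both theorems need monotonicity, and the Corollary needs its assumption 2.
3. The variance satisfies (2) with $h(z)=z$ and $g(z,y)=z(z-y)$, which is Lipschitz in $y$. Thus the Corollary needs homogeneity.
4. The results concern two levels of expectation at a fixed decision. A third level admits the mean–semideviations of higher order [3], and an additional minimization admits the Average Value–at–Risk [17].

## References

[1] ANSELONE, P. M. and KOREVAAR, J.: Translation Invariant Subspaces of Finite Dimension. Proc. Amer. Math. Soc. (1964), 15, 747–752.

[2] ARTZNER, P., DELBAEN, F., EBER, J.-M. and HEATH, D.: Coherent Measures of Risk. Math. Finance (1999), 9, 203–228.

[3] DENTCHEVA, D., PENEV, S. and RUSZCZYŃSKI, A.: Statistical Estimation of Composite Risk Functionals and Risk Optimization Problems. Ann. Inst. Statist. Math. (2017), 69, 737–760.

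[4] EMBRECHTS, P., MAO, T., WANG, Q. and WANG, R.: Bayes Risk, Elicitability, and the Expected Shortfall. Math. Finance (2021), 31, 1190–1217.

[5] ERMOLIEV, Y. M. and NORKIN, V. I.: Sample Average Approximation Method for Compound Stochastic Optimization Problems. SIAM J. Optim. (2013), 23, 2231–2263.

[6] FÖLLMER, H. and SCHIED, A.: Stochastic Finance. Third edition. De Gruyter, Berlin 2011.

[7] FRONGILLO, R. and KASH, I. A.: Elicitation Complexity of Statistical Properties. Biometrika (2021), 108, 857–879.

[8] JOUINI, E., SCHACHERMAYER, W. and TOUZI, N.: Law Invariant Risk Measures Have the Fatou Property. Adv. Math. Econ. (2006), 9, 49–71.

[9] KALOGERIAS, D. S. and POWELL, W. B.: Recursive Optimization of Convex Risk Measures: Mean–Semideviation Models. arXiv:1804.00636, 2018.

[10] KAŇKOVÁ, V.: A Remark on Nonlinear Functionals and Empirical Estimates. Institute of Information Theory and Automation, Prague 2008.

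[11] KAŇKOVÁ, V. and HOUDA, M.: Thin and Heavy Tails in Stochastic Programming. Kybernetika (2015), 51, 433–456.

[12] KAZHDAN, D. and POLISHCHUK, A.: Linear Subspaces of Minimal Codimension in Hypersurfaces. arXiv:2107.08080, 2021.

[13] KONNO, H. and YAMAZAKI, H.: Mean–Absolute Deviation Portfolio Optimization Model and Its Applications to Tokyo Stock Market. Management Science (1991), 37, 519–531.

[14] LOOMES, G. and SUGDEN, R.: Disappointment and Dynamic Consistency in Choice under Uncertainty. Rev. Econ. Stud. (1986), 53, 271–282.

[15] NEUMANN, P. M.: The Structure of Finitary Permutation Groups. Arch. Math. (1976), 27, 3–17.

[16] OGRYCZAK, W. and RUSZCZYŃSKI, A.: From Stochastic Dominance to Mean–Risk Models: Semideviations as Risk Measures. European J. Oper. Res. (1999), 116, 33–50.

[17] ROCKAFELLAR, R. T. and URYASEV, S.: Optimization of Conditional Value–at–Risk. J. Risk (2000), 2, 21–41.

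[18] ROCKAFELLAR, R. T., URYASEV, S. and ZABARANKIN, M.: Generalized Deviations in Risk Analysis. Finance Stoch. (2006), 10, 51–74.

[19] WANG, M., FANG, E. X. and LIU, H.: Stochastic Compositional Gradient Descent: Algorithms for Minimizing Compositions of Expected–Value Functions. Math. Program. (2017), 161, 419–449.

[20] ZIEGEL, J. F.: Coherence and Elicitability. Math. Finance (2016), 26, 901–918.
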